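# Undecidability of the left eigenvalue problem in extensions of an indefinite quaternion division algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohn asked whether every square matrix over a skew field has a left eigenvalue in some larger skew field. We study this question for a division algebra $D$ with centre $k$, allowing as extensions all division $k$-algebras that contain $D$. If $D$ is a quaternion algebra over a number field, unramified at all real places, we prove that no algorithm decides whether a given matrix has a left eigenvalue in an extension. We also prove a universality theorem for quaternion division algebras of characteristic zero in which $-1$ is a reduced norm: every finite system of polynomial equations over $D$ is equivalent to one left eigenvalue problem over $D(t)$. Finally, the existence of a *nonzero* left eigenvalue in an extension is undecidable for every noncommutative finite-dimensional central division algebra over a number field.

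## 1. Introduction

Localization theorems describe where the left eigenvalues of a quaternionic matrix can lie. Zhang [13] proved theorems of Gerschgorin type. Ahmad and Ali [1] gave versions of Ostrowski and Brauer type, and used companion matrices to bound the zeros of polynomials. These results concern Hamilton's quaternions $\mathbb H$, where a left eigenvalue always exists by a theorem of Wood [12].

Over other division algebras, existence must be settled before location, and one has to allow the algebra to be enlarged. Cohn, who calls left eigenvalues *singular eigenvalues*, asked whether every matrix has one in a suitable extension, and when it has a nonzero one [4, Chapter 8], [5, Chapter 8]. The first question has a positive answer for order two, because one-sided polynomial equations can be solved in extensions [5, Chapter 8]. This paper shows that neither question admits an effective criterion.

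Throughout, an *extension* of a division algebra $D$ with centre $k$ is a division $k$-algebra containing $D$, of any dimension. For $k=\mathbb Q$, this means any skew field containing $D$.

**Theorem 1.1.** *Let $D$ be a quaternion division algebra over a number field $k$.*

*(a) If $D$ is ramified at a real place, then every square matrix over $D$ has a left eigenvalue in some extension.*

*(b) Otherwise, there is no algorithm which decides whether a given square matrix over $D$ has a left eigenvalue in some extension.*

Part (a) is Wood's theorem, and part (b) is our main result. It applies, for instance, to $D=(-1,3)_{\mathbb Q}$. The same construction shows that left eigenvalue problems are as general as arbitrary systems of equations.

**Theorem 1.2.** *Let $D$ be a quaternion division algebra over a field of characteristic zero, in which $-1$ is a reduced norm. Let $t$ be a central indeterminate. For every finite system $\Sigma$ of polynomial equations over $D$, in any number of unknowns, there are square matrices $A_1,A_2$ over $D$ with the following property. The system $\Sigma$ has a solution in an extension of $D$ if and only if $A_1+t^{-1}A_2$ has a left eigenvalue in an extension of $D(t)$.*

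For nonzero eigenvalues no arithmetic hypothesis is needed, so the next result also covers the rational Hamilton quaternions.

**Theorem 1.3.** *Let $D$ be a noncommutative finite-dimensional central division algebra over a field $k$ of characteristic zero. For every finite system $\Sigma$ of polynomial equations over $D$ there is a square matrix $B$ over $D$ such that $\Sigma$ has a solution in an extension if and only if $B$ has a nonzero left eigenvalue in an extension. If $k$ is a number field, the existence of a nonzero left eigenvalue in an extension is undecidable.*

The closest earlier results are the following. Chapman [3] converts a left eigenvalue problem over a finite-dimensional division algebra into a polynomial equation; we go in the opposite direction. Macintyre [9] proved that the word problem for skew fields is unsolvable. His result concerns arbitrary systems, whereas a left eigenvalue problem is a very special system, as Theorem 1.1(a) shows. For numerical computation within $\mathbb H$, see Sebek [10].

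Our proofs borrow Higman's linearization [7], Ore extensions, Malcev–Neumann series and a group of Bludov and Glass [2]. The coupling of matrices in Section 5 is the usual feedback connection of system theory.

Section 2 collects notation and known results. Section 3 compresses a system of equations into one polynomial and then into a matrix. Section 4 constructs an auxiliary matrix whose resolvent exists everywhere. Section 5 combines the two matrices by a Gerschgorin type argument. Section 6 proves undecidability, and Section 7 concludes.

## 2. Preliminaries

**Notation.** The field $k$ has characteristic zero. The algebra $D$ is a noncommutative central division $k$-algebra with basis $e_1=1,e_2,\dots,e_N$, so $N\ge4$. We write $[x,y]=xy-yx$.

For an extension $L$ of $D$, let $C_L$ be the centralizer of $D$ in $L$. Then $L=D\otimes_kC_L$. Thus each $y\in L$ is uniquely $\sum y_\nu e_\nu$ with *coordinates* $y_\nu\in C_L$.

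**Definition 2.1.** An element $x\in L$ is a *left eigenvalue* of $A\in M_n(D)$ if $Av=xv$ for some nonzero $v\in L^n$.

**Definition 2.2.** A *polynomial* over $D$ is a finite sum of terms $a_0ya_1y\cdots ya_l$ with $a_0,\dots,a_l\in D$. Polynomials in several unknowns are defined in the same way.

Every $k$-linear map $D\to D$ has the form $y\mapsto\sum a_hyb_h$. Hence each coordinate $y_\nu$ is a polynomial in $y$ without constant term, given by the same formula in every extension (compare [6], [3]).

**Definition 2.3.** A *scalar system* is a finite list $f_1,\dots,f_s$ of noncommutative polynomials over $k$ in $Y_1,\dots,Y_r$. A *solution* of it in $L$ is a common zero in $C_L^{\,r}$.

Taking coordinates of the unknowns and of the equations turns any finite system over $D$ into a scalar system that is solvable in exactly the same extensions. It therefore suffices to treat scalar systems.

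A *valued* skew field will mean one with a non-archimedean absolute value. A *valued extension* of a valued algebra $D$ is required to extend the absolute value of $D$.

We use the following known results.

**Theorem 2.4** (Wood [12]). *Every square matrix over $\mathbb H$ has a left eigenvalue in $\mathbb H$.*

**Theorem 2.5** ([11, Chapters 13 and 14]). *Let $D$ be a quaternion division algebra over a number field $k$, unramified at all real places. Then every element of $k^\times$ is a reduced norm. Moreover, there is a finite place $\mathfrak p$ at which $D\otimes k_{\mathfrak p}$ is a division algebra, and the absolute value of $k_{\mathfrak p}$ extends to a discrete absolute value on this algebra.*

**Theorem 2.6** (Malcev–Neumann, see [8, §14]). *Let $G$ be a group with a two-sided invariant total order, and let $R$ be a ring. The series $\sum a_gg$ with $a_g\in R$ and well-ordered support form a ring $R((G))$, in which $G$ commutes with $R$. If $R$ is a skew field, then so is $R((G))$.*

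**Theorem 2.7** (Bludov and Glass [2]). *There is a finitely presented group which has a two-sided invariant total order and an unsolvable word problem.*

We also record a standard fact.

**Lemma 2.8.** *Let $K$ be a valued skew field with a derivation $\theta$ such that $|\theta a|\le|a|$ for all $a$. Let $K[\eta;\theta]$ be the Ore extension with $\eta a=a\eta+\theta a$. Then $|\sum a_h\eta^h|=\max|a_h|$ is an absolute value on $K[\eta;\theta]$, and hence on its skew field of fractions.*

*Proof.* Only multiplicativity needs checking. The product of $\sum a_h\eta^h$ and $\sum b_l\eta^l$ is
$$\sum_{h,l,q}\binom hq a_h\,\theta^q(b_l)\,\eta^{h+l-q}.$$
Let $m,n$ be the largest indices at which $|a_h|$ and $|b_l|$ are maximal. Every term above has absolute value at most $|a_m||b_n|$. Apart from $a_mb_n$, each contribution to the coefficient of $\eta^{m+n}$ has $h>m$ or $l>n$, and so is strictly smaller. ∎

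## 3. Systems of equations as nonzero left eigenvalues

One equation over $D$ amounts to only $N$ scalar equations in $N$ unknowns. We show that four of them can carry any finite system. Three set up a grading, and the fourth then splits into its homogeneous parts.

Let $\Sigma=(f_1,\dots,f_s)$ be a scalar system in $Y_1,\dots,Y_r$. Denote the first four coordinates of an unknown $y$ by $\eta,\tau,\tau',\zeta$, and put $\delta=[\eta,\cdot\,]$.

Let $P_1,\dots,P_r\in\mathbb Q[T]$ be the Lagrange polynomials for the nodes $1,\dots,r$. Thus $P_m$ has degree $r-1$, equals $1$ at $m$, and vanishes at the other nodes. Put
$$Z_m=\big(P_m(\delta)\zeta\big)\,\tau'^{\,m}\qquad(1\le m\le r),$$
and define
$$F_1=\tau\tau'-1,\qquad F_2=\delta\tau-\tau,\qquad F_3=(\delta-1)\cdots(\delta-r)\zeta,\qquad F_4=\sum_{l=1}^s f_l(Z_1,\dots,Z_r)\,\tau^l .$$
Then
$$F(y)=F_1e_1+F_2e_2+F_3e_3+F_4e_4 \tag{3.1}$$
is a polynomial over $D$ in one unknown, and $F(0)=-1$.

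**Theorem 3.1.**

*(a) If $F$ has a zero in an extension $L$, then $\Sigma$ has a solution in $L$. Moreover, $L$ contains two elements whose commutator is $1$.*

*(b) If $\Sigma$ has a solution in an extension, then $F$ has a zero in an extension.*

*(c) Suppose that $D$ is valued, and that $\Sigma$ has a solution with all $|Y_m|\le1$ in a valued extension. Then $F$ has a zero $y$ in a complete valued extension, with $|y|\le\beta:=\max_\nu|e_\nu|$.*

*Proof.* (a) Each $F_\nu$ takes values in $C_L$, so all four vanish at a zero of $F$. From $F_1=F_2=0$ we get
$$\tau'=\tau^{-1},\qquad \delta(\tau^l)=l\tau^l\quad(l\in\mathbb Z),\qquad [\eta\tau^{-1},\tau]=1 .$$
From $F_3=0$ we get $(\delta-m)P_m(\delta)\zeta=0$. Since $\delta$ is a derivation, it follows that $\delta Z_m=0$ for every $m$.

Thus the $l$-th term of $F_4$ lies in the eigenspace of $\delta$ for the eigenvalue $l$. These eigenvalues are distinct in characteristic zero. Therefore $F_4=0$ forces each term to vanish, and $(Z_1,\dots,Z_r)$ solves $\Sigma$.

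(b) Let $(Y_1,\dots,Y_r)$ be a solution in $L$. Adjoin a central indeterminate $\tau$, and let $\theta=\tau\,d/d\tau$ on $L(\tau)$. Let $L'$ be the skew field of fractions of $L(\tau)[\eta;\theta]$. Both $\tau$ and $\eta$ commute with $L$. Hence $L'$ is an extension of $D$, and $\eta,\tau\in C_{L'}$. Put
$$\zeta=\sum_{m=1}^rY_m\tau^m,\qquad y=\eta e_1+\tau e_2+\tau^{-1}e_3+\zeta e_4 .$$
Then $P_m(\delta)\zeta=Y_m\tau^m$, so $Z_m=Y_m$. All four $F_\nu$ vanish at $y$.

(c) Lemma 2.8, applied with the zero derivation, gives an absolute value on $L(\tau)$ with $|\tau|=1$. The inequality $|\theta a|\le|a|$ holds for polynomials in $\tau$, and hence for fractions by the quotient rule. A second application of the lemma gives an absolute value on $L'$ with $|\eta|=1$. Since $|\zeta|\le1$, we have $|y|\le\beta$. Now pass to the completion of $L'$. ∎

Next we attach a matrix of companion type to $F$, by Higman's linearization.

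**Proposition 3.2.** *Let $F$ be a nonconstant polynomial over $D$ with $F(0)=-1$. One can construct a square matrix $B$ over $D$ whose nonzero left eigenvalues, in every extension, are exactly the inverses of the zeros of $F$.*

*Proof.* Write
$$F(y)=-1+\sum_h a_{h,0}\,y\,a_{h,1}\cdots y\,a_{h,l_h},\qquad l_h\ge1 .$$
Take unknowns $v_{h,1},\dots,v_{h,l_h}$ for each $h$, and put $u=\sum_ha_{h,0}v_{h,1}$. Consider the equations
$$v_{h,q}=y\,a_{h,q}v_{h,q+1}\quad(q<l_h),\qquad v_{h,l_h}=y\,a_{h,l_h}u .$$
They have the form $v=yBv$ for a square matrix $B$ over $D$.

Suppose that $v\neq0$ satisfies them. Then $u\ne0$, since $u=0$ would give $v=0$ by back substitution. Back substitution also gives $u=(F(y)+1)u$, so $F(y)=0$.

Conversely, let $F(y)=0$. Define $v$ by the displayed equations with $1$ in place of $u$. Then $\sum_ha_{h,0}v_{h,1}=F(y)+1=1$, so $v$ is a nonzero solution.

Finally, $v=yBv$ has a nonzero solution exactly when $y\neq0$ and $y^{-1}$ is a left eigenvalue of $B$. ∎

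We write $B_\Sigma$ for the matrix obtained from (3.1). Theorem 3.1 and Proposition 3.2 prove the first assertion of Theorem 1.3.

The matrix $B_\Sigma$ may also have the left eigenvalue $0$, which says nothing about $\Sigma$. The next two sections remove this defect.

## 4. A matrix whose resolvent exists everywhere

In this section $D$ is a quaternion division algebra in which $-1$ is a reduced norm. A quaternion $p$ is *pure* if its reduced trace is zero; in that case $p^2=-\mathrm{Nrd}(p)$. Two pure quaternions are orthogonal if and only if they anticommute.

**Lemma 4.1.** *There are nonzero pure quaternions $i,j,w,w',p'$ such that $ij=-ji$ and $ww'=-w'w$, and such that, with $a=i^2$, $b=j^2$ and $d=w'^2$,*
$$w^2=-b,\qquad p'^2=(d-b)/a .$$

*Proof.* For $g\in D^\times$, let $V_g$ be the space of pure $p$ for which $gp$ is pure. It is the orthogonal complement of the pure part of $g$, so $\dim V_g\ge2$. For $p\in V_g$ we have $(gp)^2=\mathrm{Nrd}(g)\,p^2$.

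Choose $g$ of reduced norm $-1$ and a nonzero $j\in V_g$, and put $w=gj$. Choose a nonzero pure $i$ orthogonal to $j$. Then $g'=ig$ has reduced norm $a$.

The conjugates of a nonzero pure quaternion do not all lie on one line. After conjugating $g'$, we may therefore assume that its pure part is not a nonzero multiple of $w$. Then $V_{g'}$ contains an element $p$ lying neither in $w^\perp$ nor in $kw$. After scaling, $p=w+w'$ with $0\ne w'\in w^\perp$. Thus $p^2=d-b$, and $p'=g'p/a$ has the required square. ∎

Fix these elements, and put $\gamma=d-1+2j$. For $x$ in an extension $L$, write
$$\hat x=ixi^{-1},\qquad x_\pm=\tfrac12(x\pm\hat x).$$
The map $x\mapsto\hat x$ is an automorphism of order two. We call $x$ *even* if $\hat x=x$, and *odd* if $\hat x=-x$.

**Lemma 4.2.** *The equation $x^2=x+\hat x+\gamma$ has no solution in any extension of $D$.*

*Proof.* Let $x\in L$ be a solution, so that
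$$x^2=2(x_++j)+d-1 . \tag{4.1}$$
Then $x$ commutes with $x_++j$. Hence $z=x-(x_++j)=x_--j$ also commutes with $x_++j$.

The commutator $[x_+,z]$ is odd and $[j,z]$ is even. Their sum is zero, so both vanish. Therefore $zj^{-1}$ commutes with $i$ and $j$, and we can write
$$x_-=uj,\qquad z=(u-1)j,\qquad u\in C_L .$$
Put $\xi=x_+-1$. The even part of (4.1) reads
$$\xi^2+bu^2=d . \tag{4.2}$$
Thus $u^2$ commutes with $\xi$. So does $b(u-1)^2=z^2$. It follows that $u$ commutes with $\xi$.

*Case 1: $u\ne1$.* Then $j=(u-1)^{-1}z$ commutes with $\xi$, so $\xi\in C_L$. Hence $\xi$ commutes with $uw+w'$. By (4.2),
$$(uw+w')^2=d-bu^2=\xi^2 .$$
As $L$ is a skew field, $\xi=\pm(uw+w')$. This is impossible, because $1,w,w'$ are linearly independent over $C_L$.

*Case 2: $u=1$.* The odd part of (4.1) gives $\xi j+j\xi=0$. Hence $\xi=\xi'i$ with $\xi'\in C_L$. By (4.2), $\xi'^2=(d-b)/a=p'^2$. Since $\xi'$ commutes with $p'$, we obtain $\xi'=\pm p'$. This is impossible, because $p'\notin C_L$. ∎

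Put $\kappa=(j\gamma)^{-1}$, $\sigma=\kappa+\hat\kappa$ and $J=\mathrm{diag}(1,i,1,i)$. Define
$$A_0=J^{-1}\begin{bmatrix}\kappa&-\kappa&1&0\\ \hat\kappa&-\hat\kappa&0&1\\ \gamma+\sigma&-\sigma&1&1\\ \sigma&\hat\gamma-\sigma&1&1\end{bmatrix}J\in M_4(D).$$

**Proposition 4.3.** *The matrix $xI-A_0$ is invertible for every $x$ in every extension of $D$.*

*Proof.* Suppose that $x\in L$ is a left eigenvalue of $A_0$, and multiply an eigenvector by $J$. We obtain a nonzero $v\in L^4$ which the middle matrix above maps to $(xv_1,\hat xv_2,xv_3,\hat xv_4)^T$.

Since $\gamma\kappa=j^{-1}$ and $\hat\gamma\hat\kappa=-j^{-1}$, this vector satisfies
$$(\gamma+x)v_1+\hat xv_2-xv_3=0, \tag{4.3}$$
$$xv_1+(\hat\gamma+\hat x)v_2-\hat xv_4=0, \tag{4.4}$$
$$\gamma(xv_1-v_3)+\hat\gamma(\hat xv_2-v_4)=0, \tag{4.5}$$
$$v_1-v_2=j\gamma(xv_1-v_3). \tag{4.6}$$
Let $W$ be the right $L$-space of solutions of (4.3)–(4.5).

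*Case 1: $\dim W=1$.* Define $\Theta v=(\hat v_2,\hat v_1,\hat v_4,\hat v_3)^T$. This involution preserves $W$, since it interchanges (4.3) and (4.4) and preserves (4.5).

The vectors $v+\Theta v$ and $(v-\Theta v)j$ are fixed by $\Theta$, and at least one of them is nonzero. That one is a right multiple of $v$, so it also satisfies (4.6). We may thus assume that $v_2=\hat v_1$ and $v_4=\hat v_3$.

Now (4.5) says that $\gamma(xv_1-v_3)$ is odd. Hence the right side of (4.6) is even, while its left side is odd. Both sides therefore vanish, which gives $v_2=v_1$ and $v_3=xv_1$. In particular $v_1\ne0$. Equation (4.3) becomes
$$(\gamma+x+\hat x-x^2)v_1=0,$$
contrary to Lemma 4.2.

*Case 2: $\dim W\ge2$.* The three rows
$$(\gamma+x,\ \hat x,\ -x,\ 0),\qquad (x,\ \hat\gamma+\hat x,\ 0,\ -\hat x),\qquad(\gamma x,\ \hat\gamma\hat x,\ -\gamma,\ -\hat\gamma)$$
are left linearly dependent. They are independent when $x=0$, so $x\neq0$.

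The first two rows are then independent, so we may take the coefficient of the third row to be $1$. The last two columns show that the other coefficients are $z=-\gamma x^{-1}$ and $\hat z$. The first column gives
$$z(\gamma+x)+\hat zx+\gamma x=0 .$$
Multiplying on the right by $x^{-1}$ yields $z^2=z+\hat z+\gamma$, again contrary to Lemma 4.2. ∎

**Example 4.4.** In $D=(-1,3)_{\mathbb Q}$, with $i^2=-1$ and $j^2=3$, take $w=p'=3i+j+ij$ and $w'=j-ij$. Then $w^2=-3$ and $d=6$. Hence $\gamma=5+2j$, $\kappa=(5j-6)/39$ and $\sigma=-4/13$.

## 5. Localization and universality

We need an existence statement of Gerschgorin type: over a complete valued skew field, a ball that is separated from the others contains a left eigenvalue.

**Lemma 5.1.** *Let $L$ be a complete valued skew field, let $M=(m_{pq})\in M_n(L)$, and let $\alpha>0$. Suppose that $|m_{11}|>\alpha$ and that all other entries have absolute value at most $\alpha$. Then $M$ has a left eigenvalue $x$ with $|x-m_{11}|\le\alpha$.*

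*Proof.* Write
$$M=\begin{bmatrix}m_{11}&R\\ S&M'\end{bmatrix}.$$
On the ball $|x-m_{11}|\le\alpha$ we have $|x|=|m_{11}|$. By the Neumann series, $xI-M'$ is invertible there, and the entries of its inverse have absolute value at most $|m_{11}|^{-1}$. Hence
$$\Phi(x)=m_{11}+R(xI-M')^{-1}S$$
maps the ball into itself. The identity
$$(xI-M')^{-1}-(x'I-M')^{-1}=(xI-M')^{-1}(x'-x)(x'I-M')^{-1}$$
shows that $\Phi$ is a contraction with ratio $\alpha^2/|m_{11}|^2<1$. Its fixed point $x$ is a left eigenvalue, with eigenvector $\begin{bmatrix}1\\(xI-M')^{-1}S\end{bmatrix}$. ∎

Now let $D$ be a valued quaternion division algebra whose absolute value is nontrivial on $k$. Let $A_0\in M_4(D)$ have no left eigenvalue in any extension. Let $\alpha\ge1$ bound the absolute values of its entries, and let $\beta=\max_\nu|e_\nu|$. Fix $c\in k$ with $|c|>\alpha\beta$. These data do not depend on any system of equations.

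Let $\varepsilon=(1,0,0,0)^T$ and $E=\varepsilon\varepsilon^T$. For a scalar system $\Sigma$ with $B_\Sigma=(b_{pq})\in M_m(D)$, define
$$A_\Sigma=I_m\otimes A_0+c\,B_\Sigma\otimes E\in M_{4m}(D). \tag{5.1}$$
Thus the $(p,q)$ block of $A_\Sigma$ is $c\,b_{pq}E$, with $A_0$ added when $p=q$.

**Theorem 5.2.**

*(a) If $A_\Sigma$ has a left eigenvalue in an extension $L$, then $\Sigma$ has a solution in $L$, and $L$ contains two elements whose commutator is $1$.*

*(b) If $\Sigma$ has a solution with all $|Y_h|\le1$ in a valued extension, then $A_\Sigma$ has a left eigenvalue in some extension.*

*Proof.* (a) Let $x\in L$ be a left eigenvalue, with an eigenvector consisting of blocks $U_1,\dots,U_m\in L^4$. Put $v_p=\varepsilon^TU_p$. The eigenvalue equation reads
$$(xI-A_0)U_p=c\,\varepsilon\,(B_\Sigma v)_p\qquad(1\le p\le m).$$
Since $xI-A_0$ is invertible, $v=0$ would force all $U_p=0$. Hence $v\ne0$. Moreover,
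$$v=y\,B_\Sigma v,\qquad\text{where } y=c\,\varepsilon^T(xI-A_0)^{-1}\varepsilon .$$
Thus $y\ne0$, and $y^{-1}$ is a left eigenvalue of $B_\Sigma$. Proposition 3.2 gives $F(y)=0$, and Theorem 3.1(a) applies.

(b) By Theorem 3.1(c) and Proposition 3.2, there are a complete valued extension $L$, an element $\mu\in L$ with $|\mu|\ge1/\beta$, and a nonzero $v\in L^m$ with $B_\Sigma v=\mu v$.

Since $|c\mu|>\alpha$, Lemma 5.1 applies to $A_0+c\mu E$. It gives $x\in L$ and $U\in L^4$ such that
$$\varepsilon^TU=1,\qquad A_0U+c\,\varepsilon\mu=xU .$$
Put $U_p=Uv_p$. Then $\varepsilon^TU_p=v_p$, and
$$A_0U_p+c\,\varepsilon\,(B_\Sigma v)_p=(A_0U+c\,\varepsilon\mu)\,v_p=xU_p .$$
So $x$ is a left eigenvalue of $A_\Sigma$. ∎

**Proof of Theorem 1.2.** Replace $\Sigma$ by an equivalent scalar system over $k$. Give $D(t)$ the $t$-adic absolute value, which is trivial on $D$.

Every extension of $D(t)$ is an extension of $D$. Hence the matrix $A_0\in M_4(D)$ of Proposition 4.3 has no left eigenvalue in any extension of $D(t)$. We may take $\alpha=\beta=1$ and $c=t^{-1}$. Then (5.1) has the form $A_1+t^{-1}A_2$, with $A_1$ and $A_2$ over $D$.

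If this matrix has a left eigenvalue in an extension of $D(t)$, then $\Sigma$ has a solution there by Theorem 5.2(a). Conversely, a solution in an extension $L$ of $D$ has absolute value at most $1$ in the $t$-adically valued extension $L(t)$ of $D(t)$. So Theorem 5.2(b) applies. ∎

## 6. Undecidability

Let $G$ be the group of Theorem 2.7, with generators $g_1,\dots,g_n$ and relators $R_1,\dots,R_l$. Let $\omega$ be a word in the generators and their inverses. Define the scalar system $\Sigma_\omega$ in the unknowns $X_h$, $X_h'$ and $Z$ by
$$X_hX_h'=1\quad(1\le h\le n),\qquad R_q(X,X')=1\quad(1\le q\le l),\qquad(\omega(X,X')-1)Z=1 .$$
Here $X_h'$ is substituted for $g_h^{-1}$.

A solution in a skew field $L$ gives a homomorphism $G\to L^\times$ which does not send $\omega$ to $1$. Hence
$$\text{if $\Sigma_\omega$ has a solution in some extension, then $\omega\neq1$ in $G$.} \tag{6.1}$$

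**Proof of Theorem 1.3.** The first assertion was proved in Section 3. If $\omega\ne1$ in $G$, then $\Sigma_\omega$ has the solution
$$X_h=g_h,\qquad X_h'=g_h^{-1},\qquad Z=(\omega-1)^{-1} \tag{6.2}$$
in $D((G))$. Together with (6.1), this shows that $B_{\Sigma_\omega}$ has a nonzero left eigenvalue in an extension if and only if $\omega\ne1$. When $k$ is a number field, this matrix is computable from $\omega$. A decision procedure would therefore solve the word problem of $G$. ∎

For Theorem 1.1 we need the solution (6.2) to lie in a valued extension.

**Lemma 6.1.** *Let $D$ and $\mathfrak p$ be as in Theorem 2.5, and give $D$ its $\mathfrak p$-adic absolute value. There is a valued extension $L$ of $D$ with $G\subset C_L^\times$, such that $|g|=1$ for all $g\in G$ and $|g-1|=1$ for all $g\neq1$.*

*Proof.* Let $\mathcal O$ be the valuation ring of $D\otimes k_{\mathfrak p}$, and let $\pi\mathcal O=\mathcal O\pi$ be its maximal ideal. Put
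$$\mathcal R=\varprojlim_n\,(\mathcal O/\pi^n\mathcal O)((G)).$$
The elements of $\mathcal R$ are the sums $\sum a_gg$, with $a_g\in\mathcal O$, whose support modulo each power of $\pi$ is well ordered. Hence $\pi\mathcal R=\mathcal R\pi$, the element $\pi$ is not a zero divisor, and $\mathcal R$ is separated and complete in the $\pi$-adic topology.

The quotient $\mathcal R/\pi\mathcal R=(\mathcal O/\pi\mathcal O)((G))$ is a skew field by Theorem 2.6. By the geometric series, every element outside $\pi\mathcal R$ is a unit. Thus every nonzero element has the form $\pi^mu$ with $u$ a unit.

It follows that $L=\mathcal R[\pi^{-1}]$ is a skew field with absolute value $|\pi^mu|=|\pi|^m$. It contains $D$, and $k$ is central in it. The group $G$ commutes with $D$. Finally, $g$ is nonzero modulo $\pi$ for all $g\in G$, and so is $g-1$ for $g\ne1$. ∎

**Proof of Theorem 1.1.** In case (a), the algebra $D$ embeds in $\mathbb H$ with $k$ mapped into $\mathbb R$, and Theorem 2.4 applies.

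In case (b), Theorem 2.5 shows that $-1$ is a reduced norm and provides a $\mathfrak p$-adic absolute value on $D$. Fix the matrix $A_0$ of Proposition 4.3 and the constant $c$ of Section 5. Then $A_{\Sigma_\omega}$ is computable from $\omega$.

If $\omega=1$ in $G$, then this matrix has no left eigenvalue in any extension, by (6.1) and Theorem 5.2(a).

If $\omega\ne1$, then (6.2) is a solution of $\Sigma_\omega$ in the skew field of Lemma 6.1, and all its entries have absolute value $1$. By Theorem 5.2(b), the matrix has a left eigenvalue in an extension.

A decision procedure would therefore solve the word problem of $G$, contrary to Theorem 2.7. ∎

The construction also shows that finite-dimensional extensions do not suffice.

**Corollary 6.2.** *Let $D$ be as in Theorem 1.1(b). There is a square matrix over $D$ which has a left eigenvalue in some extension, but has none in any extension that is finite-dimensional over its centre.*

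*Proof.* Take $A_\Sigma$ for the system $Y_1=0$. It has a left eigenvalue in some extension by Theorem 5.2(b). By Theorem 5.2(a), every such extension contains two elements with commutator $1$. In characteristic zero, the reduced trace rules this out for a finite-dimensional central simple algebra. ∎

## 7. Conclusion

For a quaternion division algebra over a number field, the existence of left eigenvalues in extensions is either automatic or undecidable. It is automatic exactly when the algebra is ramified at a real place, where Wood's theorem applies. In characteristic zero, if $-1$ is a reduced norm, left eigenvalue problems over $D(t)$ encode all finite systems of equations over $D$.

Our undecidability proofs use matrices of unbounded order, and we do not know whether a fixed order suffices. We also do not know whether Theorem 1.1(b) extends to division algebras of odd degree greater than one. For those algebras we have proved undecidability only for nonzero left eigenvalues.
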